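# BAYES-PRESERVING METRICS FOR GAUSSIAN CLASSIFIERS: A PROOF BY FIRST EXIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For equally likely Gaussian classes with identity covariance, the Bayes rule selects the nearest mean. A recent analysis of diffusion classifiers determines all positive-definite metrics that give the same rule. Its proof uses connectivity of the Voronoi adjacency graph, the facet description of a polyhedron, and a comparison of two tilings. We prove the full theorem without these three steps. They are replaced by one elementary lemma, which identifies the first bisector met by a ray from a class mean. The same lemma gives a short proof of the accompanying quadratic law for excess risk, in a form that needs no compactness assumption on the metrics.

## 1 INTRODUCTION

A diffusion classifier combines denoising losses from several noise levels. In the Gaussian model of Anonymous (2026), which we call the *source paper*, each choice of weights produces a nearest-centroid rule under some metric $B\succ0$. Theorem 1 of that paper determines when this rule is the Bayes rule: $B$ must be scalar on each of certain orthogonal blocks determined by the means. The paper's impossibility results are derived from this characterisation.

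The blocks are built from *active* pairs of classes, those whose cells share a facet. The substance of the theorem is that the other pairs can be ignored, and the source paper establishes this twice. For necessity, it proves that the graph of active pairs is connected, by constructing segments that avoid every face of codimension at least two. For sufficiency, it invokes the correspondence between facets and non-redundant inequalities, and then compares two tilings of space.

Both needs can be met inside a single cell. We scale the inequalities of a cell so that each left-hand side is $0$ at the mean and $1$ on the bisector. The largest of these values at a point identifies the first bisector on the ray towards that point. When there is no tie, that bisector belongs to an active pair.

**Contributions.**

1. **A simpler proof of the characterisation.** Section 4.1 proves the source paper's Theorem 1, including the block decomposition in its statement. It covers every dimension and every configuration of distinct means, and uses only linear algebra and continuity.
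2. **The risk law from the same lemma.** Theorem 3 bounds excess risk on both sides for all $B\succ0$. It implies the source paper's Theorem 6 and is not needed for the first contribution.

## 2 RELATED WORK

**Partition preservation.** The characterisation, the blocks and the compact-family risk law are due to Anonymous (2026), whose proof of the characterisation is the only earlier one we know. We keep two of its observations: a preserved facet has an eigenvector as its normal, and non-orthogonal eigenvectors share an eigenvalue. We replace the polyhedral geometry around them (Appendix A).

**Ray shooting and inversion.** The idea of Lemma 2 is classical. Rays from an interior point are used to find non-redundant inequalities (Berbee et al., 1987; Clarkson, 1994). In the Euclidean case, our scaling amounts to inverting the other means about one mean, a known device for Voronoi diagrams (Brown, 1979; Voigt & Weis, 2010). The success of greedy search on the Delaunay graph is a closely related fact (Shewchuk, 2002). Our contribution is to show that this one statement suffices for both theorems of the source paper considered here.

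**Excess risk of linear discriminants.** For two Gaussian classes, Girard (2009, Theorem 5.1) shows that excess risk is comparable to the squared angle between the chosen and optimal normals. Multiclass upper bounds can be obtained by summing over all pairs (Cai & Zhang, 2018). Such a sum need not vanish on preserving metrics, because inactive bisectors may tilt at no cost. Our bound involves only active pairs. After Lemma 2 is applied, its upper half is the usual margin argument (Audibert & Tsybakov, 2007).

## 3 PROBLEM SETUP: CELLS, BLOCKS AND SCALED INEQUALITIES

**Model and assumptions.** We use the whitened coordinates of the source paper. There are $C\ge2$ equally likely classes with laws $\mathcal N(\mu_i,I)$ on $\mathbb R^d$, $d\ge2$, and the means are distinct. For a symmetric $B\succ0$, put $\|x\|_B^2=x^\top Bx$. The rule $h_B(z)$ returns an index minimising $\|z-\mu_i\|_B$, with any measurable tie-breaking. The Bayes rule is $h_I$, and $V_i$ is the closed set where $\mu_i$ is a Euclidean nearest mean.

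**Which metrics are the candidates?** Write $\delta_{ij}=\mu_i-\mu_j$, and let $S$ be the span of these contrasts. A pair $(i,j)$, and its contrast, are *active* if $V_i\cap V_j$ has dimension $d-1$. Form a graph on the active contrasts by joining those that are not orthogonal. Let $S_1,\dots,S_m$ be the spans of its components; they are mutually orthogonal by construction. We prove below that their sum is $S$, so that the following is a set of metrics on $\mathbb R^d$:

$$
\mathcal E=\Big\{\bigoplus_{a=1}^m\alpha_aI_{S_a}\oplus B_0:\ \alpha_a>0,\ B_0\succ0\text{ on }S^\perp\Big\}.
$$

**How are the inequalities scaled?** For $j\ne i$, expanding the square gives

$$
\|z-\mu_j\|_B^2-\|z-\mu_i\|_B^2=\|\delta_{ij}\|_B^2\,\big(1-t^B_{ij}(z)\big),
\qquad
t^B_{ij}(z):=\frac{2\,\delta_{ij}^\top B(\mu_i-z)}{\delta_{ij}^\top B\delta_{ij}}. \tag{1}
$$

Thus $j$ strictly beats $i$ under $B$ exactly where $t^B_{ij}>1$. The function $t^B_{ij}$ is linear in $z-\mu_i$, and $t^B_{ij}+t^B_{ji}=2$. Writing $t_{ij}=t^I_{ij}$, we have
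$$V_i=\{z:\ t_{ij}(z)\le1\text{ for all }j\ne i\}.$$

## 4 GEOMETRY FROM A SINGLE CELL

### 4.1 Which metrics preserve the Bayes rule?

**Theorem 1** (The Bayes-preserving set; Anonymous, 2026)**.** *We have $S=S_1\oplus\dots\oplus S_m$. For every $B\succ0$, the following are equivalent:*

*(a) $h_B=h_I$ almost everywhere;*

*(b) every active contrast is an eigenvector of $B$;*

*(c) $B\in\mathcal E$.*

**Lemma 2** (First exit)**.** *Fix $i$ and $z$. If $\max_{j\ne i}t_{ij}(z)>0$, then the maximum is attained at some $j$ with $(i,j)$ active.*

*Proof.* Suppose first that the maximiser $j$ is unique, and put $p=\mu_i+(z-\mu_i)/t_{ij}(z)$. Then $t_{ij}(p)=1$ and $t_{il}(p)<1$ for $l\ne i,j$. Hence all points of the bisector $\{t_{ij}=1\}$ near $p$ lie in $V_i$. They are equidistant from $\mu_i$ and $\mu_j$, so they also lie in $V_j$, and $(i,j)$ is active.

The gradients $-2\delta_{ij}/\|\delta_{ij}\|^2$, $j\neq i$, are distinct, so ties occur only on finitely many hyperplanes. Approach a general $z$ from outside these hyperplanes and pass to a subsequence with a constant maximiser. That maximiser is active and, by continuity, is a maximiser at $z$. □

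*Proof of Theorem 1.* *Decomposition.* If the active contrasts do not span $S$, some $v$ is orthogonal to all of them and has $v^\top\delta_{ij}>0$ for some pair. At $z=\mu_i-v$ we then have $t_{ij}(z)>0$, while $t_{il}(z)=0$ for every active $(i,l)$. This contradicts Lemma 2.

*(b) ⇒ (a).* For an active pair, the eigenvalue cancels in (1), so $t^B_{ij}=t_{ij}$. If $z\notin V_i$, Lemma 2 gives an active pair with $t^B_{ij}(z)=t_{ij}(z)>1$, so $h_B(z)\ne i$. Thus $h_B$ always returns a Euclidean nearest mean, and that mean is unique off the bisectors.

*(a) ⇒ (b).* Let $(i,j)$ be active. On the open set where $\mu_i$ is the unique Euclidean nearest mean, (a) gives $t^B_{ij}\le1$ almost everywhere, hence everywhere by continuity. This set contains the segment $[\mu_i,p)$ for each $p\in V_i$, so $t^B_{ij}\le1$ on $V_i$. Likewise $t^B_{ji}\le1$ on $V_j$. Their sum is $2$, so $t^B_{ij}=1$ on $V_i\cap V_j$. Differences of points of this facet span $\delta_{ij}^\perp$. Therefore $B\delta_{ij}$ is orthogonal to $\delta_{ij}^\perp$, and so is a multiple of $\delta_{ij}$.

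*(b) ⇔ (c).* Eigenvectors of a symmetric matrix with different eigenvalues are orthogonal. Under (b), the eigenvalue is therefore constant on each component, so $B$ is scalar on each $S_a$. Being symmetric, $B$ also preserves $(\bigoplus_aS_a)^\perp=S^\perp$. Since $B\succ0$, this gives (c). Conversely, each active contrast lies in some $S_a$, so (c) gives (b). □

### 4.2 How much risk do the other metrics incur?

Lemma 2 also controls the error when (b) fails. Let $P_{ij}$ be the orthogonal projection onto $\delta_{ij}^\perp$. By (1),

$$
t^B_{ij}(z)-t_{ij}(z)=r_{ij}^\top(z-\mu_i),\qquad r_{ij}:=-\frac{2P_{ij}B\delta_{ij}}{\delta_{ij}^\top B\delta_{ij}}. \tag{2}
$$

The length of $r_{ij}$ is $2/\|\delta_{ij}\|$ times the tangent of the angle between $B\delta_{ij}$ and $\delta_{ij}$. Let $\rho(B)$ be the largest $\|r_{ij}\|$ over *active* pairs, and let $R(B)$ be the 0–1 risk of $h_B$.

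**Theorem 3** (Quadratic risk law for all metrics)**.** *There are constants $0<c\le K<\infty$, depending only on the means, such that every $B\succ0$ satisfies*
$$
c\min\{1,\rho(B)^2\}\ \le\ R(B)-R(I)\ \le\ K\min\{1,\rho(B)^2\}.
$$

**Corollary 4** (Compact families; Theorem 6 of Anonymous, 2026)**.** *Let $\mathcal H$ be a nonempty compact set of positive-definite matrices of trace $d$, and let $\mathcal E_d=\{A\in\mathcal E:\operatorname{tr}A=d\}$. There are constants $0<c_{\mathcal H}\le K_{\mathcal H}<\infty$, depending only on $\mathcal H$ and the means, such that every $B\in\mathcal H$ satisfies*
$$
c_{\mathcal H}\operatorname{dist}_F(B,\mathcal E_d)^2\ \le\ R(B)-R(I)\ \le\ K_{\mathcal H}\operatorname{dist}_F(B,\mathcal E_d)^2,
$$
*where $\operatorname{dist}_F$ is Frobenius distance.*

Appendix B proves both statements.

## 5 CONCLUSION AND LIMITATIONS

One fact about rays leaving a cell shows both that the active contrasts span $S$ and that preserving their bisectors preserves the classifier. It also reduces the excess risk to the tilts of those bisectors.

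Theorem 1 and Corollary 4 are results of the source paper, and we retain its assumptions of equal priors, correct means and a shared covariance. We do not evaluate the risk constants or recover the exact second-order coefficient in its Proposition 11. Nothing here concerns its measurements on trained denoisers.

## REPRODUCIBILITY STATEMENT

All proofs are given in full. None depends on a computation or on a result quoted from the references.

## A COMPARISON WITH THE EARLIER PROOFS

Table 1: **Steps of the source paper and their replacements.**

| Step | Source paper | This paper |
|---|---|---|
| Active contrasts span $S$ | Graph connectivity, through codimension-two faces, null cones over them, and a path across the diagram (Lemma 13) | Lemma 2 at the point $\mu_i-v$ |
| Inactive inequalities can be dropped | Facet description of polyhedra, used without proof | Lemma 2 |
| The two rules agree | Inclusion of cells, then comparison of tilings | Each non-Bayes label is rejected directly |
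| Facets give eigenvectors, and eigenvectors give blocks | Common hyperplane and symmetry of $B$ | Same ideas |
| Quadratic risk law | Minkowski–Weyl representation, weak sharpness, estimates on singular tubes, strips, collars and tails, then globalisation (Appendix P) | Lemma 2 and one integral for each bound |

Our proof does not use connectivity, but Lemma 2 recovers it. With $z=\mu_l$, the lemma gives every $i\ne l$ an active neighbour strictly closer to $\mu_l$. Repeating this step reaches $l$.

## B PROOFS OF THE RISK BOUNDS

### B.1 Theorem 3 (quadratic risk law for all metrics)

*Proof.* Write $\rho=\rho(B)$, and let $D_0$ and $D$ be the smallest and largest distances between distinct means. Constants implicit in $\gtrsim$ depend only on the means. If $\varphi_i$ is the density of class $i$, then

$$
R(B)-R(I)=\frac1C\int\big(\varphi_{h_I(z)}(z)-\varphi_{h_B(z)}(z)\big)\,dz,
\qquad
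\frac{\varphi_l}{\varphi_i}=\exp\!\Big(\tfrac12\|\delta_{il}\|^2(t_{il}-1)\Big). \tag{3}
$$

The integrand is nonnegative.

*Upper bound.* Excess risk is at most $1$, so it suffices to bound it by a constant times $\rho^2$ when $\rho\le1/D$. Suppose $h_B(z)=i\ne l=h_I(z)$, and put $\xi=t_{il}(z)-1\ge0$. By Lemma 2 and (2), some active $(i,j)$ satisfies
$$
1+\xi\ \le\ t_{ij}(z)\ \le\ t^B_{ij}(z)+\rho\|z-\mu_i\|\ \le\ 1+\rho\|z-\mu_i\|.
$$
With $y=P_{il}(z-\mu_i)$ we have $z-\mu_i=y-\tfrac12(1+\xi)\delta_{il}$. Hence $\xi\le\rho\|y\|+\tfrac12\rho D(1+\xi)$, and $\rho D\le1$ gives
$$
0\le\xi\le\rho\,(2\|y\|+D).
$$
By (3) and $1-e^{-x}\le x$, the integrand at $z$ is at most $\tfrac12D^2\xi\,\varphi_l(z)$.

Under $\varphi_l$, the variables $y$ and $\xi$ are independent. The first is standard Gaussian on $\delta_{il}^\perp$. The second is Gaussian with variance $4/\|\delta_{il}\|^2$, so its density is at most $D$. Integrating over $\xi$ first, the pair $(i,l)$ contributes at most $\tfrac14D^3\rho^2\,\mathbb E(2\|y\|+D)^2$. Summing over pairs proves the upper bound.

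*Lower bound.* Fix once and for all a closed $(d-1)$-dimensional disc in each active facet. Assume $\rho>0$, choose an active $(i,j)$ with $\|r_{ij}\|=\rho$, and let $F$ be its disc. Write $r_{ij}=\rho v$, where $v$ is a unit vector in $\delta_{ij}^\perp$. For $p\in F$ put
$$
e(p)=t^B_{ij}(p)-1=\rho\,v^\top(p-\mu_i),\qquad \eta(p)=\min\{1,|e(p)|\}.
$$
Let $(k,k')=(i,j)$ if $e(p)\ge0$, and $(k,k')=(j,i)$ otherwise. In both cases $t^B_{kk'}(p)=1+|e(p)|$.

For $0<s<\eta(p)/2$, consider the point $z=p+s(\mu_k-p)$. Linearity in $z-\mu_k$ gives
$$
t^B_{kk'}(z)>\big(1-\tfrac12\eta(p)\big)\big(1+\eta(p)\big)\ge1,
\qquad
t_{kl}(z)\le1-s\quad\text{for all }l\ne k.
$$
Thus $h_B(z)\ne k=h_I(z)$. These points lie in a bounded set independent of $B$, so the integrand in (3) is at least $\varphi_k(z)\big(1-\exp(-D_0^2s/2)\big)\gtrsim s$.

The map $(p,s)\mapsto z$ is injective: the side of the bisector determines $k$, and the distance from it determines $s$. Its Jacobian is $\tfrac12\|\delta_{ij}\|(1-s)^{d-1}\gtrsim1$. Integrating over $s$ gives
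$$
R(B)-R(I)\ \gtrsim\ \int_F\eta(p)^2\,dp\ \ge\ \min\{1,\rho^2\}\int_F\min\big\{1,(v^\top(p-\mu_i))^2\big\}\,dp.
$$
The last integral is continuous in $v$. It is positive because $v^\top(p-\mu_i)$ is not constant on $F$. It therefore has a positive minimum on the unit sphere of $\delta_{ij}^\perp$. Taking the least such minimum over the finitely many active pairs proves the lower bound. □

### B.2 Corollary 4 (compact families)

*Proof.* On symmetric matrices, define the seminorm $N(A)=\max\|P_{ij}A\delta_{ij}\|$, with the maximum over active pairs. By the argument for (b) ⇔ (c), its kernel $\mathfrak E$ consists of the block matrices in the definition of $\mathcal E$, with the positivity conditions removed. Both $N$ and $\operatorname{dist}_F(\cdot,\mathfrak E)$ are norms on the finite-dimensional quotient by $\mathfrak E$, so they agree up to constant factors.

On $\mathcal H$, the denominators in (2) are bounded above and away from zero, and $\rho$ is bounded. Hence $\min\{1,\rho(B)^2\}$ and $\operatorname{dist}_F(B,\mathfrak E)^2$ agree up to constant factors on $\mathcal H$.

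It remains to replace $\mathfrak E$ by $\mathcal E_d$, for which we repeat an observation of the source paper. The Frobenius projection onto $\mathfrak E$ deletes the off-diagonal blocks, keeps the $S^\perp$ block, and replaces each $S_a$ block by its mean eigenvalue times $I_{S_a}$. This preserves positive definiteness and trace. So $\operatorname{dist}_F(B,\mathfrak E)=\operatorname{dist}_F(B,\mathcal E_d)$ for $B\in\mathcal H$, and Theorem 3 gives the result. □
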